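\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{FedGMIR Can Overfit Smooth Convex Losses: Matching Generalization Bounds for Federated Edge Learning over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Global Mutual Information Reduction (FedGMIR) is a regularizer designed to improve the generalization of federated learning over noisy channels. We determine its worst-case generalization error with a central server and convex, Lipschitz, smooth losses on the unit ball. For $m$ samples in total, penalty weight $\beta\in[1/m,1]$ and cumulative learning rate $\tau$ between a squared logarithm and $\sqrt m$, the error is $\Theta(\min\{1,\tau/m+\beta^2\tau^2\})$. The lower bound needs enough rounds and a sufficiently clean channel, both quantified explicitly, and uses heterogeneous devices in dimension $O(m\log^2m)$. In this regime the penalty never improves the worst-case order, and it can raise the error from $O(m^{-1/2})$ to a constant. At $\tau=\sqrt m$, $\beta=m^{-1/2}$ and small learning rates, our example tolerates the largest possible channel noise up to a polylogarithmic factor: raising the noise by such a factor lowers its excess risk from a constant to $\widetilde O(m^{-1/4})$. The same results hold for the squared gradient-norm penalty.
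\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} Federated Edge Learning (FEEL), devices with different data distributions train one model by sending updates over a wireless channel. Wu, Xu, Yu and Liu~\cite{wu} bound the generalization error of this model through the mutual information between the model and the local datasets. They then propose FedGMIR to reduce that information. Each device adds to its loss the penalty $\beta\ip{\nabla\ell(w,z)}{w-W_0}^2$, an information surrogate taken from the PAC-Bayes information bottleneck~\cite{pib}. For $W_0=0$ the penalty also has the form used in IRMv1~\cite{irm}.

The theorems of~\cite{wu} concern training without the penalty, and the benefit of FedGMIR is supported there by experiments. We ask what guarantee the penalty can have. Smooth convex losses are a favorable test, because unregularized training is stable on them with or without noise~\cite{hardt}. Any additional overfitting on this class is caused by the penalty.

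Several lines of work bear on the question. Noisy gradient methods have dimension-free generalization bounds without convexity when the noise is large enough~\cite{mou,li}. Information-theoretic bounds can be vacuous for convex gradient descent even when it generalizes~\cite{haghifam}, which is a limitation of the analysis. Actual overfitting on convex problems was shown for empirical risk minimization in~\cite{ssss,feldman} and for gradient descent in~\cite{amir,ssk,livni}. Burla and Livni~\cite{burla} recently obtained bounds in linear dimension by means of error-correcting codes. These gradient descent examples use nonsmooth losses. The closest result for smooth losses is due to Schliserman, Vansover-Hager and Koren~\cite{flat}. For sharpness-aware gradient descent with radius $r$, they prove a risk lower bound of order $\eta^2r^2T$ after $T$ steps of size $\eta$. Their example is realizable and noiseless and has exponential dimension, and the bound vanishes as $\eta\to0$ with $\eta T$ fixed. We know of no earlier generalization lower bound for the penalty of~\cite{wu,pib}.

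This paper gives matching bounds for FedGMIR with a central server. Write $m$ for the total sample size and $\tau=\eta T$. For $\tau\ge1$, the error on smooth convex losses is $O(\tau/m+\beta^2\tau^2)$. In the regime of Assumption~\ref{as:regime} and over a sufficiently clean channel, this order is attained until it reaches a constant. The example has nearly linear dimension, works for every batch size, and persists as $\eta\to0$. For $\beta\ge m^{-1/2}$ it also survives channel noise within a polylogarithmic factor of the level at which, for small learning rates, noise alone guarantees generalization. The proof rests on two constructions. The first is a convex loss term of negligible size that the penalty turns into a moving barrier. The second is a sequence of codes through which this barrier amplifies the dataset in spite of the noise.

\section{Theoretical Framework}
\subsection{Problem Formulation}
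There are $N\ge2$ devices. Device $i$ holds a set $S_i$ of $n$ samples from $\mu_i$, and all $m=Nn$ samples are independent. Put $S=(S_1,\dots,S_N)$ and
\[
\cL(w)=\frac1N\sum_{i=1}^N\E_{Z\sim\mu_i}\ell(w,Z),\qquad
\cL_S(w)=\frac1m\sum_{i=1}^N\sum_{z\in S_i}\ell(w,z).
\]
The hypothesis space $\mathcal W$ is the Euclidean unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto it.

In round $t$, each device independently draws a uniform subset of $b\in[n]$ of its samples. Let $f_t^i$ be the average loss on this minibatch. Starting from $W_0=0$, FedGMIR over an additive white Gaussian noise (AWGN) channel performs
\begin{equation}\label{eq:rule}
W_{t+1}=\Pi\Big(W_t-\frac\eta N\sum_{i=1}^N\nabla_w\big[f_t^i(w)+\beta\ip{\nabla f_t^i(w)}{w}^2\big]_{w=W_t}+\epsilon_t\Big),\qquad 0\le t<T.
\end{equation}
Here $0<\eta\le1$, $0\le\beta\le1$, and the noises $\epsilon_t\sim\mathcal N(0,\sigma^2I_d)$ are independent. This is the centralized rule of~\cite{wu} with a projection added, which keeps the penalty gradient bounded. We refer to the case $\beta=0$ as FedAvg. With $r=\ip{\nabla f(w)}{w}$, the gradient used by a device is
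\begin{equation}\label{eq:grad}
(1+2\beta r)\nabla f(w)+2\beta r\,\nabla^2f(w)\,w .
\end{equation}

\begin{definition}[Generalization error and excess risk]
\[
\gen=\E[\cL(W_T)-\cL_S(W_T)],\qquad \exc=\E\cL(W_T)-\min_{\mathcal W}\cL .
\]
\end{definition}

The quantity that FedGMIR aims to reduce appears in the following bound.
\begin{lemma}[\cite{barnes}; {\cite[Lemma 1]{wu}}]\label{lem:mi}
If $\ell$ takes values in $[0,2]$, then $\gen^2\le\frac2m\sum_{i=1}^NI(W_T;S_i)$.
\end{lemma}

We use the parameters
\[
\tau=\eta T,\qquad \kappa=\frac{\eta\sqrt T}{m\sigma},\qquad \Lambda=\log(mT).
\]
The number $\kappa$ is a per-sample signal-to-noise ratio. It compares the displacement $\tau/m$ due to one sample with the accumulated noise $\sigma\sqrt T$ in one direction, and it equals $\infty$ when $\sigma=0$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\Lambda$.

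\subsection{Generalization Analysis}
Each theorem below is followed by a sketch. Complete proofs are in the appendix.

\begin{assumption}[Smooth convex loss]\label{as:loss}
For every $z$, the function $\ell(\cdot,z)$ is convex and $C^2$ on $\mathbb R^d$. On $\mathcal W$ it satisfies $0\le\ell\le2$, $\|\nabla\ell\|\le1$ and $\nabla^2\ell\preceq I$.
\end{assumption}

\begin{assumption}[Training regime for the lower bound]\label{as:regime}
The sample size $m$ exceeds an absolute constant, and
\[
1/m\le\beta\le1,\qquad \Lambda^2\le\tau\le\sqrt m,\qquad T\ge\Lambda^9\,(m/\tau+n/b).
\]
\end{assumption}

The endpoint $\tau=\sqrt m$ is the usual tuning, which balances an optimization error $1/\tau$ against a generalization error $\tau/m$. At this endpoint, the last condition asks for $\sqrt m$ rounds and one epoch, up to logarithms. We have not optimized constants or powers of $\Lambda$.

\begin{theorem}[Upper bound for FedGMIR]\label{thm:upper}
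Under Assumption~\ref{as:loss}, for all $d$, $b$ and $\sigma\ge0$,
\[
|\gen|\le\frac{6\tau+2}{m}+16\beta^2\tau^2 .
\]
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm:upper}:}
FedGMIR stays within distance $4\beta\tau$ of FedAvg. At the output of FedAvg the gradient of $\cL-\cL_S$ is small, so this distance enters only at second order. The bound treats the penalty as an arbitrary perturbation of size $O(\beta)$. The next theorem shows that nothing is lost by doing so.

\begin{theorem}[Lower bound for FedGMIR over AWGN channels]\label{thm:lower}
Let Assumption~\ref{as:regime} hold. There are a loss satisfying Assumption~\ref{as:loss} in dimension $d\le Cm\log^2m$ and distributions $\mu_1,\dots,\mu_N$, depending only on $N,n,\eta,T,\beta$, such that whenever
\begin{equation}\label{eq:snr}
\kappa\ge\Lambda^6\max\{1,\,1/(\beta\sqrt m)\},
\end{equation}
we have
\[
\min\{\gen,\exc\}\ge c\min\{1,\beta^2\tau^2\}.
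\]
Moreover, with probability at least $1-m^{-3}$ the projection is never active, and both $\cL(W_T)-\cL_S(W_T)$ and $\cL(W_T)-\min_{\mathcal W}\cL$ obey the same lower bound.
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm:lower}:}
A linear loss term writes a faint record of the dataset into the model. The Hessian term in~\eqref{eq:grad} then moves the model a distance of order $\min\{1,\beta\tau\}$ along a codeword of that record. This motion costs almost nothing on the training samples, and it has a quadratic cost on at least half of the population. Section~\ref{sec:method} gives the construction. The high-probability statement also applies to the unprojected rule of~\cite{wu}. When $\beta\tau\ge1$, Lemma~\ref{lem:mi} shows that $\sum_iI(W_T;S_i)\ge cm$ on this instance.

\begin{corollary}[Worst-case rate]\label{cor:rate}
Under Assumption~\ref{as:regime} and~\eqref{eq:snr}, the supremum of $|\gen|$ over all dimensions, distributions and losses satisfying Assumption~\ref{as:loss} is
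\[
\Theta\big(\min\{1,\ \tau/m+\beta^2\tau^2\}\big).
\]
\end{corollary}

Within this regime, at $\tau=\sqrt m$, FedGMIR keeps the $O(m^{-1/2})$ generalization error of FedAvg exactly when $\beta=O(m^{-3/4})$. Its worst-case error tends to zero exactly when $\beta=o(m^{-1/2})$. We next show that a condition such as~\eqref{eq:snr} is necessary.

\begin{theorem}[Upper bound over noisier channels]\label{thm:noise}
Let Assumption~\ref{as:loss} hold, let $\sigma>0$, and suppose $Tb^2\ge256\kappa^2n^2$. Put
\begin{equation}\label{eq:opt}
\mathcal E=\frac1{2\tau}+\Big(8\beta+13\eta+\frac{d\sigma^2}{2\eta}\Big)(2+\log T).
\end{equation}
Then
\[
|\gen|\le C\kappa,\qquad \max\{|\gen|,\exc\}\le Ce^{C\kappa^2}\sqrt{\mathcal E+m^{-1/2}} .
\]
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm:noise}:}
We bound the $\chi^2$-divergence between runs on neighboring datasets. The first inequality is then the bound of~\cite{mou,li} adapted to~\eqref{eq:rule}. The second applies a change of measure to the Bregman divergence of the loss, which is nonnegative and small on the training set. In our notation, the bound of~\cite[Theorem 1]{wu}, stated there for $\beta=0$, has order $\kappa\sqrt n$. Theorem~\ref{thm:noise} removes the factor $\sqrt n$ when $T$ is large enough. Theorem~\ref{thm:lower} limits further progress: if $\beta\tau\ge1$, no guarantee for FedGMIR on smooth convex losses can tend to zero at $\kappa\ge\Lambda^6$ in the regime of Assumption~\ref{as:regime}.

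\begin{corollary}[Effect of the channel on one instance]\label{cor:noise}
Let $m$ be large, $\tau=\sqrt m$, $m\Lambda^{10}\le T\le m^3$ and $Tb^2\ge256n^2$. There is one instance satisfying Assumption~\ref{as:loss} on which:
\begin{enumerate}
\item FedAvg has $\exc=\widetilde O(m^{-1/2})$ for every $\kappa\ge1$;
\item FedGMIR with $\beta=m^{-1/2}$ has $\gen\ge c$ and $\exc\ge c$ for every $\kappa\ge\Lambda^6$;
\item FedGMIR with $\beta=m^{-1/2}$ has $\exc=\widetilde O(m^{-1/4})$ at $\kappa=1$.
\end{enumerate}
\end{corollary}

The experiments in~\cite{wu} suggest that some channel noise can improve test performance. Corollary~\ref{cor:noise} proves a polynomial improvement for FedGMIR on a specific problem. The analysis also covers gradient-norm regularization~\cite{barrett}.

\begin{proposition}\label{prop:norm}
Theorems~\ref{thm:upper}--\ref{thm:noise} and both corollaries remain true if $\ip{\nabla f_t^i(w)}{w}^2$ in~\eqref{eq:rule} is replaced by $\frac14\|\nabla f_t^i(w)\|^2$.
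\end{proposition}

\section{Method of Construction}\label{sec:method}
This section defines the instance of Theorem~\ref{thm:lower}. The notation $o(\cdot)$ refers to $m\to\infty$, uniformly under Assumption~\ref{as:regime} and~\eqref{eq:snr}.

\subsection{Scales}
Set $M=2m$, $K=\lceil\log_2M\rceil+1$ and
\[
\gamma=10^{-8}\min\{\beta,1/\tau\},\quad \Delta=\gamma\tau,\quad
\zeta=\frac{\min\{\gamma,m^{-1/2}\}}{\Lambda},\quad \alpha=\zeta\sqrt m,\quad
\rho=\frac{\zeta\tau}{\Lambda^3},\quad \varepsilon=\frac{\rho^2}{\Delta\tau}.
\]
The barrier will have speed of order $\gamma$ and thickness of order $\varepsilon$, and it will travel a distance of order $\Delta\le10^{-8}$. Errors of order $\rho$ will be tolerated. The definitions give
\begin{equation}\label{eq:scales}
\gamma=o(\Delta),\quad K^3\rho=o(\Delta),\quad \rho=o(\zeta\tau),\quad \varepsilon\le\rho/\tau=o(\gamma),\quad \eta\gamma=o(\varepsilon),\quad \sigma^2T=O\Big(\frac{\rho^2}{m\Lambda^4}\Big).
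\end{equation}
For the fifth relation, note that $\varepsilon=\gamma(\rho/\Delta)^2$ and $\rho/\Delta\ge\tau/(\Lambda^4\sqrt m)$. Hence $\eta\gamma/\varepsilon\le\Lambda^8m/(\tau T)\le1/\Lambda$. For the sixth, combine~\eqref{eq:snr} with $\sigma\sqrt T=\tau/(m\kappa)$ and $\rho\ge10^{-8}\min\{\beta,m^{-1/2}\}\tau/\Lambda^4$.

\subsection{A Sequence of Codes}
Storing the sample in the iterate is an idea from~\cite{ssk,livni}, and coupling the stored sample to a codeword is used in~\cite{burla}. With a single code, noise in the codeword coordinates could outweigh the weak record of one sample. We therefore increase distances in $K$ stages, each by a bounded factor. The stages use sparse random parities, as in~\cite{kor}.

\begin{lemma}\label{lem:codes}
There are maps $\phi_1,\dots,\phi_K$ from $\{\pm1\}^M$ to unit vectors of dimension $O(M\log M)$, with $\phi_1(s)=s/\sqrt M$, that have the following property. If $s,s'$ have Hamming distance $D\ge1$, then $\delta_k(s,s')=1-\ip{\phi_k(s)}{\phi_k(s')}$ satisfies
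\[
\delta_k\ge\frac D{2M}\quad(k\le K),\qquad \delta_{k+1}\le3\delta_k\quad(k<K),\qquad \delta_K\ge0.999 .
\]
\end{lemma}

Write the model as $w=(u,x,q,v)$, where $u,x,q$ are scalars, $v=(v_1,\dots,v_K)$, and $v_k$ has the dimension of $\phi_k$. Let $\omega_k=1/K$ for $k<K$, let $\omega_K=1$, and let $q_k^*=\frac\Delta{64}(1+k/K)$. For $0\le l\le K$ and $s\in\{\pm1\}^M$, define the affine function
\begin{equation}\label{eq:pieces}
A_{l,s}(w)=q+\sum_{k=1}^l\Big[\frac{q-q_k^*}{K}+\omega_k\ip{\phi_k(s)}{v_k}\Big].
\end{equation}
Its gradient $a_{l,s}$ satisfies $\|a_{l,s}\|^2\le6$. Put $g_0=\max_{l,s}A_{l,s}$. As $q$ grows, the maximizing level $l$ increases and further codes come into use.

To \emph{mollify at radius $\varrho$} means to convolve with a smooth symmetric probability density supported in the ball of radius $\varrho$. Let $g$ be the Moreau envelope $\min_{w'}\{g_0(w')+\|w-w'\|^2/(2\rho)\}$, mollified at radius $\rho/M$. Then $g$ is convex and $C^\infty$, depends only on $(q,v)$, and satisfies
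\begin{equation}\label{eq:g}
\nabla g\in\operatorname{conv}\{a_{l,s}\},\qquad \nabla^2g\preceq I/\rho,\qquad |g-g_0|\le4\rho .
\end{equation}

\subsection{The Barrier and the Loss}
Define
\[
\psi(w)=g(w)-x-(u-\tfrac12)+\tfrac\Delta2,\qquad\text{so that}\qquad 3\le\|\nabla\psi\|^2\le8 .
\]
Choose $h\in C^2(\mathbb R)$ that vanishes on $(-\infty,-2\varepsilon]$ and satisfies $0\le h''\le\frac1{32}$, with $h''=\frac1{32}$ on $[-\varepsilon,\varepsilon]$ and $h''=0$ on $[2\varepsilon,\infty)$. Then $0\le h'\le\varepsilon/8$, and $h\circ\psi$ is convex.

The test error comes from a smoothed form of Feldman's function~\cite{feldman}. For $j\in[M]$, let $\Gamma_j$ be $\frac12\operatorname{dist}(\cdot,\mathcal C_j)^2$ mollified at radius $\rho$, where
\[
\mathcal C_j=\{v_K:\ \ip{\phi_K(s)}{v_K}\le\Delta/140\ \text{ for all $s$ with }s_j=-1\}.
\]

Give $\lfloor N/2\rfloor$ devices the type $y_i=1$ and equally many the type $y_i=-1$. If $N$ is odd, the remaining device has type $0$. Put $\pi=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$ and $B=192\gamma/(\pi\beta)$, so that $384\gamma\le B\le6\cdot10^{-6}$. A sample of device $i$ is $z=(y_i,j)$ with $j$ uniform on $[M]$. The loss is
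\begin{equation}\label{eq:loss}
\ell(w,(y,j))=1+\tfrac18(u-\tfrac12)^2+Byu-\gamma x-\alpha\ip{e_j-\tfrac1M\mathbf 1}{v_1}+\mathbb I\{y=1\}\,h(\psi(w))+\tfrac14\Gamma_j(v_K),
\end{equation}
where $e_j$ is the $j$th standard basis vector of $\mathbb R^M$.

Every term is convex and $C^2$. The three nonlinear terms have Hessian norms at most $\frac14$, $\frac14+\varepsilon/(8\rho)$ and $\frac14$. On $\mathcal W$ we have $\|\nabla\ell\|\le\frac38+\frac14+B+\gamma+o(1)$ and $|\ell-1|\le\frac9{32}+\frac18+B+\gamma+o(1)$. Thus Assumption~\ref{as:loss} holds, and $d=O(m\log^2m)$.

The term $h\circ\psi$ has gradient $o(\gamma)$, but its Hessian is of constant size near $\{\psi=0\}$. Once $u$ is close to $\frac12$, devices of type $1$ have $r\approx B/2$, and~\eqref{eq:grad} turns this Hessian into a force of about $3\gamma\nabla\psi$. The force prevents $\psi$ from becoming negative. Meanwhile the term $-\gamma x$ increases $x$, so $g$ must increase too. In effect, FedGMIR performs gradient \emph{ascent} on the convex function $g$.

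\section{Conclusion}
In the regime of Corollary~\ref{cor:rate}, FedGMIR adds a term of exact order $\min\{1,\beta^2\tau^2\}$ to the worst-case generalization error on smooth convex losses. At the tuning of Corollary~\ref{cor:noise}, the channel noise needed to prevent the resulting overfitting is determined up to a polylogarithmic factor. These are worst-case statements, and they do not conflict with the experimental gains in~\cite{wu}. Our instance is heterogeneous, depends on the hyperparameters, and has a rapidly varying Hessian. We do not determine the rate for identical devices, for losses with bounded third derivatives, or for the decentralized form of FedGMIR.

\appendix
\subsection{Proof of Theorem~\ref{thm:upper}}
Number the samples $Z_1,\dots,Z_m$. Let $S^k$ be $S$ with $Z_k$ replaced by an independent copy, and put $G_S=\cL-\cL_S$.

\begin{IEEEproof}
Let $V$ and $V^k$ be the outputs of FedAvg on $S$ and $S^k$, with the same batch indices and noise as $W_T$. A gradient step on an average of losses is nonexpansive on $\mathcal W$, and so is $\Pi$. The gradient of $\ip{\nabla f(w)}{w}^2$ has norm at most $4$. In each round, sample $k$ is used with probability $b/n$, and replacing it changes a FedAvg step by at most $2\eta/(Nb)$. Therefore, as in~\cite{hardt},
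\begin{equation}\label{eq:couple}
\|W_T-V\|\le4\beta\tau,\qquad \E\|V-V^k\|\le2\tau/m,\qquad |\E G_S(V)|\le2\tau/m .
\end{equation}

We now apply stability to gradients, in the manner of~\cite{lei}. Let $J_k(w)=\E\nabla\ell(w,Z_k)-\nabla\ell(w,Z_k)$, so that $\nabla G_S=\frac1m\sum_kJ_k$. On $\mathcal W$, both $J_k$ and $\nabla G_S$ are $1$-Lipschitz and bounded by $2$, and $\|\nabla G_S-\nabla G_{S^k}\|\le2/m$. Since $(V^k,S^k)$ is independent of $Z_k$, we have $\E\ip{J_k(V^k)}{\nabla G_{S^k}(V^k)}=0$. Subtracting these zero terms gives
\[
\E\|\nabla G_S(V)\|^2=\frac1m\sum_k\E\ip{J_k(V)}{\nabla G_S(V)}\le4\max_k\E\|V-V^k\|+\frac4m\le\frac{8\tau+4}m .
\]
By Taylor's theorem and Young's inequality,
\[
|G_S(W_T)-G_S(V)|\le\tfrac12\|\nabla G_S(V)\|^2+\|W_T-V\|^2 .
\]
Taking expectations and using~\eqref{eq:couple} proves the theorem.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
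\begin{IEEEproof}[Proof of Lemma~\ref{lem:codes}]
For $2\le k\le K$, put $\theta_k=\min\{1,2^{k-1}/M\}$. Draw $d'=\lceil CM\log M\rceil$ independent subsets of $[M]$, each containing every element independently with probability $\theta_k/2$. The coordinates of $\sqrt{d'}\phi_k(s)$ are the products of the $s_j$ over these subsets.

The value $\delta_k(s,s')$ depends only on the set where $s$ and $s'$ differ. If this set has size $D$, then $d'\delta_k/2$ is binomial with parameters $d'$ and $\bar\delta_k/2$, where $\bar\delta_k=1-(1-\theta_k)^D$. We have $\bar\delta_k\ge1-e^{-2D/M}\ge0.8D/M$, as well as $\bar\delta_2\le2D/M=\delta_1$ and $\bar\delta_K=1$. Concavity in $\theta_k$ gives $\bar\delta_{k+1}\le2\bar\delta_k$.

For large $C$, Chernoff's bound shows that $|\delta_k/\bar\delta_k-1|>10^{-3}$ has probability at most $2M^{-3D}$. There are at most $M^D$ sets of size $D$, and $2K\sum_{D\ge1}M^{-2D}<1$. Some choice of subsets therefore avoids all these events, and it has the stated properties.
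\end{IEEEproof}

From now on, $s$ denotes the record of the dataset: $s_j=1$ if the index $j$ occurs in $S$, and $s_j=-1$ otherwise. Let $E_s$ be the span of the $u$, $x$ and $q$ axes and of the vectors $\phi_k(s)$, each placed in its own block. We measure errors in the norm
\[
\|w\|_s=\max\Big\{\|w\|,\ \max_{k,\ s'\ne s}\frac{|\ip{v_k}{\phi_k(s)-\phi_k(s')}|}{\delta_k(s,s')}\Big\}.
\]
It has the properties
\begin{equation}\label{eq:norm}
\|w\|_s=\|w\|\ \text{ on }E_s,\qquad \|w\|_s\le2\sqrt M\|w\|,\qquad \|v_1\|_\infty\le\|w\|_s/\sqrt M .
\end{equation}
The first holds because $\ip{\phi_k(s)}{\phi_k(s)-\phi_k(s')}=\delta_k$. The second follows from $\|\phi_k(s)-\phi_k(s')\|^2=2\delta_k$ and Lemma~\ref{lem:codes}. For the third, take $k=1$ and flip one coordinate of $s$.

\begin{lemma}[Locality of the smoothing]\label{lem:local}
Let $\mathcal I\subseteq\{0,\dots,K\}$. Suppose that $g_0(w')=\max_{l\in\mathcal I}A_{l,s}(w')$ whenever $\|w'-w\|_s\le5\rho$. Then $\nabla g(w)\in\operatorname{conv}\{a_{l,s}:l\in\mathcal I\}$, and the range of $\nabla^2g(w)$ lies in $E_s$.
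\end{lemma}
\begin{IEEEproof}
Put $\tilde g_0=\max_{l\in\mathcal I}A_{l,s}\le g_0$, and let $\|w'-w\|_s\le2\rho$. The proximal point of $\tilde g_0$ at $w'$ is $w'-\rho a$ for some $a\in\operatorname{conv}\{a_{l,s}:l\in\mathcal I\}\subset E_s$. Since $\|a\|_s<3$, the functions $g_0$ and $\tilde g_0$ agree at that point. Their Moreau envelopes therefore agree at $w'$. By~\eqref{eq:norm}, the mollified envelopes agree near $w$. The mollified envelope of $\tilde g_0$ has all its gradients in the stated convex hull, which gives both claims.
\end{IEEEproof}

Let $T_0=\lceil T/4\rceil$ and $p_t=\nabla\psi(W_t)$. Let $\hat\mu_j$ be the frequency of the index $j$ in $S$. Let $\bar e_t^{\,i}$ be the average of $e_j$ over the batch of device $i$ in round $t$. We write $\mathbf e_u,\mathbf e_x$ for the unit vectors of the $u$ and $x$ axes.

\begin{lemma}[Good event]\label{lem:event}
With probability at least $1-m^{-3}$, all of the following hold.
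\begin{itemize}
\item[(E1)] $\hat\mu_j\le\Lambda/m$ for all $j$.
\item[(E2)] For all $j$ and $T_0\le t\le T$, the $j$th coordinate of $\sum_{t'<t}\frac1N\sum_i\bar e^{\,i}_{t'}$ lies in $[0.9t\hat\mu_j,\,1.1t\hat\mu_j]$.
\item[(E3)] $\|\sum_{t'<t}\epsilon_{t'}\|_s\le\rho$ for all $t\le T$.
\item[(E4)] Over every interval of $k$ rounds, the sums of $\ip{p_t}{\epsilon_t}$ and of $\ip{\mathbf e_u}{\epsilon_t}$ have absolute value at most $\varepsilon/4+k\eta\gamma/\Lambda$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The count $m\hat\mu_j$ is binomial with mean $\frac12$, so (E1) fails with probability at most $M(e/2\Lambda)^\Lambda$. For the other events, condition on $S$.

The sum in (E2) has $t$ independent terms in $[0,\hat\mu_jn/b]$, each with mean $\hat\mu_j$. Hence (E2) fails with probability at most $2MTe^{-cTb/n}$.

For (E3), the Euclidean norm exceeds $2\sigma\sqrt{Td}=o(\rho)$ with probability at most $e^{-d/2}$ for each $t$. For fixed $k,t$ and $s'$ at distance $D$ from $s$, the corresponding ratio in $\|\cdot\|_s$ exceeds $\rho$ with probability at most $2\exp(-\rho^2\delta_k/(4\sigma^2T))\le2e^{-cD\Lambda^4}$. We sum these bounds over $k$, $t$ and $s'$.

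The increments in (E4) are conditionally centered Gaussians with variance at most $8\sigma^2$. For a fixed starting round and sign, the exponential supermartingale inequality bounds the failure probability by $\exp(-\varepsilon\eta\gamma/(16\Lambda\sigma^2))$. Since $\varepsilon\eta\gamma=\rho^2/(\tau T)$, this is at most $e^{-c\sqrt m\Lambda^3}$.

Because $Tb/n\ge\Lambda^9$ and $\log T\le\Lambda\le m^{1/4}$, each union bound is $o(m^{-3})$.
\end{IEEEproof}

We now describe the trajectory $W_t=(u_t,x_t,q_t,v_t)$. Put $U_t=u_t-\frac12$ and $\nu=20K\rho$. For $Q\ge0$, let $\mathcal I(Q)$ be the set of levels $l$ such that
\begin{equation}\label{eq:levels}
l\ge k\ \text{ for all }k\in[K]\text{ with }Q>q^*_k+\nu,\qquad
l<k\ \text{ for all }2\le k\le K\text{ with }Q<q^*_k-\nu .
\end{equation}

\begin{lemma}[Trajectory]\label{lem:traj}
On the good event, the projection is never active and $\psi(W_t)\ge0$ for all $t\le T$. Every step has the form
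\begin{equation}\label{eq:step}
W_{t+1}-W_t=\eta F_tp_t+\eta(\vartheta_t-H_tU_t)\mathbf e_u+\eta\gamma_t\mathbf e_x+(Y_{t+1}-Y_t)+\eta\xi_t+\epsilon_t,
\end{equation}
with the following properties.
\begin{itemize}
\item[(P1)] $0\le F_t\le3.1\gamma$. Moreover, $F_t=0$ if $t\le T_0$, and $F_t\ge2.9\gamma$ if $\psi(W_t)\le\varepsilon$.
\item[(P2)] $H_t\in[0.24,0.29]$, $|\vartheta_t|\le\gamma/100$, $\gamma_t/\gamma\in[0.96,1.04]$, $\xi_t\in E_s$ and $\|\xi_t\|\le\rho/\tau$.
\item[(P3)] $Y_t$ lies in the block $v_1$, with $Y_0=0$ and $Y_{t+1}-Y_t=\frac{\alpha\eta}N\sum_ic_t^i(\bar e_t^{\,i}-\frac1M\mathbf 1)$ for some $c_t^i\in[0.96,1.04]$.
\item[(P4)] $\nabla g(W_t)=\sum_{l\in\mathcal I(Q_t)}\varpi_{l,t}\,a_{l,s}$ for convex weights $\varpi_{l,t}$, taken to be zero outside $\mathcal I(Q_t)$. Here
\[
\lambda_{k,t}=\sum_{t'<t}\eta F_{t'}\sum_{l\ge k}\varpi_{l,t'}\quad(0\le k\le K),\qquad Q_t=\lambda_{0,t}+\frac1K\sum_{k=1}^K\lambda_{k,t}.
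\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We use induction on $t$, starting from $\psi(W_0)>0$. Assume that the description holds for all steps before $t$, and that $\psi\ge0$ at all iterates up to $W_t$.

\emph{Step 1: the position at time $t$.}
Summing~\eqref{eq:step} and using (E3), (P2) and~\eqref{eq:norm} gives
\begin{equation}\label{eq:pos}
x_t\simeq\eta\sum_{t'<t}\gamma_{t'}-\lambda_{0,t},\qquad q_t\simeq Q_t,\qquad v_{k,t}\simeq\omega_k\lambda_{k,t}\phi_k(s)+\mathbb I\{k=1\}Y_t .
\end{equation}
Here $\simeq$ means that the vector of all the differences has $\|\cdot\|_s$-norm at most $2\rho$. Also $0\le\lambda_{k,t}\le\lambda_{0,t}\le3.1\Delta$.

By (E2) and (P3), $|Y_{t,j}|=O(\alpha\tau(\hat\mu_j+1/m))$. With (E1), this gives $\|Y_t\|=O(\zeta\tau\sqrt\Lambda)=o(\Delta)$ and $\|Y_t\|_\infty=O(\Delta/\sqrt m)$. Hence
\begin{equation}\label{eq:size}
|x_t|\le5\Delta,\qquad \|(q_t,v_t)\|\le\sqrt6\,\lambda_{0,t}+o(\Delta)\le8\Delta,\qquad \alpha\|v_{1,t}\|_\infty=O(\zeta\Delta).
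\end{equation}
Suppose $t\ge T_0$. If $s_j=1$, then $\hat\mu_j\ge1/m$ and $Y_{t,j}\ge(0.96\cdot0.9-0.52)\alpha\eta t/m$. If $s_j=-1$, then $Y_{t,j}\le-0.48\alpha\eta t/m$. Thus
\begin{equation}\label{eq:record}
\sqrt M\,s_jY_{t,j}\ge\zeta\tau/12\qquad\text{for all $j$, if }t\ge T_0 .
\end{equation}

For the coordinate $u$, put $\mathsf w_{t'}=\prod_{t'<t''<t}(1-\eta H_{t''})$. Then
\[
U_t=-\tfrac12\mathsf w_{-1}+\sum_{0\le t'<t}\mathsf w_{t'}\big[\eta(-F_{t'}+\vartheta_{t'}+\ip{\mathbf e_u}{\xi_{t'}})+\ip{\mathbf e_u}{\epsilon_{t'}}\big].
\]
The weights are nondecreasing in $t'$, lie in $[0,1]$, and satisfy $\eta\sum\mathsf w_{t'}\le1/0.24$. Summation by parts and (E4) bound the noise contribution by $\varepsilon/4+\gamma/(0.24\Lambda)=o(\gamma)$. It follows that
\begin{equation}\label{eq:U}
-\tfrac12e^{-0.24\eta t}-14\gamma\le U_t\le14\gamma,\qquad\text{and}\qquad |U_t|\le15\gamma\ \text{ if }t\ge T_0 .
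\end{equation}
The last bound uses $\tau\ge\Lambda^2$ and $\gamma\ge10^{-8}/m$. By~\eqref{eq:size} and~\eqref{eq:U}, $\|W_t\|<0.6$.

If $t\le T_0$, then $\lambda_{0,t}=0$. Since $g\ge q-4\rho$, equations~\eqref{eq:pos} and~\eqref{eq:U} give
\begin{equation}\label{eq:early}
\psi(W_t)\ge\Delta/5>2\varepsilon\qquad(t\le T_0).
\end{equation}

Finally, $Q$ is nondecreasing, and in round $t'$ it grows by at most $2\eta F_{t'}\le\nu$. Once $Q$ exceeds $q_k^*+\nu$, property (P4) makes $\lambda_k$ grow by $\eta F_{t'}$ in every round. Therefore
\begin{equation}\label{eq:lambda}
\lambda_{k,t}\ge\tfrac12(Q_t-q_k^*-2\nu)\qquad(1\le k\le K).
\end{equation}

\emph{Step 2: only the true record is active.}
Let $\|w'-W_t\|_s\le5\rho$, so that $w'$ satisfies~\eqref{eq:pos} with error at most $7\rho$. Let $(l,s')$ maximize $A_{l,s'}(w')$. We show that $l\in\mathcal I(Q_t)$, and that $s'=s$ unless $l=0$. The function $A_{0,s'}$ does not depend on $s'$.

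Suppose $k\ge2$ and $Q_t<q_k^*-\nu$. By monotonicity of $Q$ and (P4), $\lambda_{k',t}=0$ for all $k'\ge k$. Each bracket in~\eqref{eq:pieces} with index $k'\ge k$ is then at most $(7\rho-\nu)/K+7\rho<0$. Hence $l<k$, which is the second condition in~\eqref{eq:levels}.

If $Q_t=0$, this gives $l\le1$. The first bracket is at most $(14\rho+\|Y_t\|-q_1^*)/K<0$, so $l=0\in\mathcal I(0)$. We may therefore assume $Q_t>0$. Then $t>T_0$, and~\eqref{eq:record} holds.

Suppose $l\ge1$ and $s'\ne s$. With $\delta_k=\delta_k(s,s')$, the definition of $\|\cdot\|_s$ and~\eqref{eq:record} give
\[
A_{l,s}(w')-A_{l,s'}(w')\ge\frac{\zeta\tau}{12K}\,\delta_1+\sum_{k=1}^l\omega_k(\omega_k\lambda_{k,t}-7\rho)\,\delta_k .
\]
For $l=1$ the right side is positive, because $\rho=o(\zeta\tau)$. For $l\ge2$ we have already shown that $Q_t\ge q_l^*-\nu$. So~\eqref{eq:lambda} gives, for every $k<l$,
\[
\lambda_{k,t}\ge\frac12\Big(\frac\Delta{64K}-3\nu\Big)\ge\frac\Delta{200K}.
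\]
Each summand with $k<l$ is therefore at least $\Delta\delta_k/(400K^3)$. By Lemma~\ref{lem:codes}, the summand with $k=l$ is at least $-21\rho\,\delta_{l-1}$. Since $K^3\rho=o(\Delta)$, the right side is again positive. This contradicts maximality, so we may take $s'=s$.

Now suppose $Q_t>q_k^*+\nu$. For the record $s$, each bracket with index at most $k$ is at least $(\nu-7\rho)/K-7\rho>0$. Hence $l\ge k$, and so $l\in\mathcal I(Q_t)$.

Lemma~\ref{lem:local} now gives (P4) at time $t$. It also shows that $p_t$ and the range of $\nabla^2g(W_t)$ lie in $E_s$.

\emph{Step 3: the next update.}
For $s'\ne s$, equation~\eqref{eq:pos} and Lemma~\ref{lem:codes} give
\[
\ip{\phi_K(s')}{v_{K,t}}\le0.0031\Delta+2\rho<\Delta/140-2\rho .
\]
If $j$ occurs in $S$, then every $s'$ with $s'_j=-1$ differs from $s$. So $\Gamma_j$ vanishes near $v_{K,t}$ and does not affect the update.

Evaluate $h'$ and $h''$ at $\psi(W_t)$, and put $r_i=\ip{\nabla f_t^i(W_t)}{W_t}$. By~\eqref{eq:loss} and~\eqref{eq:size},
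\[
r_i=u_t(U_t/4+By_i)+\tilde r_i,\qquad |\tilde r_i|\le\gamma|x_t|+2\alpha\|v_{1,t}\|_\infty+3h'\le\gamma/1000 .
\]
By~\eqref{eq:U}, $u_t\in[-0.01,0.51]$, so $|r_i|\le0.02$. We substitute~\eqref{eq:loss} into~\eqref{eq:grad} term by term.

The terms linear in $x$ and $v_1$ give (P3) with $c_t^i=1+2\beta r_i$, and they give $\gamma_t=\frac\gamma N\sum_ic_t^i$.

Since $\sum_iy_i=0$ and $\sum_iy_i^2=2\pi N$, the terms $\frac18(u-\frac12)^2+Byu$ give
\[
H_t=\frac14+\frac\beta8u_t(u_t+U_t),\qquad
\vartheta_t=-4\pi\beta B^2u_t-\frac{2\beta}N\sum_i\tilde r_i\Big(\frac{u_t+U_t}4+By_i\Big).
\]
Here $u_t(u_t+U_t)\in[-\frac1{32},0.27]$ and $4\pi\beta B^2=768B\gamma\le\gamma/200$. So $H_t$ and $\vartheta_t$ satisfy (P2).

The term $h\circ\psi$ has gradient $h'p_t$ and Hessian $h''p_tp_t^\top+h'\nabla^2g$. It gives
\[
F_t=-\frac{2\beta}Nh''\ip{p_t}{W_t}\sum_{i:y_i=1}r_i,\qquad
\xi_t=-\frac{h'}N\sum_{i:y_i=1}\big[c_t^ip_t+2\beta r_i\nabla^2g(W_t)W_t\big].
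\]
By Step 2, $\xi_t\in E_s$. Since $g$ depends only on $(q,v)$, we have $\|\nabla^2g(W_t)W_t\|\le8\Delta/\rho$. Hence $\|\xi_t\|\le\varepsilon\Delta/\rho=\rho/\tau$.

For $t\le T_0$, equation~\eqref{eq:early} gives $h''=0$ and $F_t=0$. For $t>T_0$, equations~\eqref{eq:size} and~\eqref{eq:U} and the bound $B\ge384\gamma$ give
\[
|2r_i/B-1|\le0.011\quad\text{if }y_i=1,\qquad |2\ip{p_t}{W_t}+1|\le0.001 .
\]
So $F_t$ is within $2\%$ of $\frac12\pi\beta Bh''=96\gamma h''$, which proves (P1).

The point before projection thus satisfies~\eqref{eq:step}. The estimates of Step 1 use only~\eqref{eq:step}, (P1)--(P4) and the good event, so they apply to this point. Its norm is below $0.6$, and the projection is inactive.

\emph{Step 4: the barrier holds.}
If $t+1\le T_0$, then $\psi(W_{t+1})\ge0$ by~\eqref{eq:early}. Otherwise, let $t_0\le t$ be the last time at which $\psi(W_{t_0})>\varepsilon$. By~\eqref{eq:early}, $t_0\ge T_0$.

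The $v_1$-coordinates of $p_{t'}$ have absolute value at most $M^{-1/2}$, so $|\ip{p_{t'}}{Y_{t'+1}-Y_{t'}}|\le3\eta\zeta=o(\eta\gamma)$. For $t_0\le t'\le t$, convexity of $\psi$, together with~\eqref{eq:step} and~\eqref{eq:U}, gives
\begin{align*}
\psi(W_{t'+1})-\psi(W_{t'})&\ge\eta\big[3F_{t'}-(0.29\cdot15+0.01+1.04+o(1))\gamma\big]+\ip{p_{t'}}{\epsilon_{t'}}\\
&\ge\eta(3F_{t'}-5.5\gamma)+\ip{p_{t'}}{\epsilon_{t'}} .
\end{align*}
For $t_0<t'\le t$, property (P1) gives $F_{t'}\ge2.9\gamma$. Summing and using (E4),
\[
\psi(W_{t+1})\ge\varepsilon-5.5\eta\gamma+3.2\eta\gamma(t-t_0)-\frac\varepsilon4-\frac{\eta\gamma(t+1-t_0)}\Lambda\ge0,
\]
because $\eta\gamma=o(\varepsilon)$. This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Work on the good event. The constant terms in~\eqref{eq:pieces} are nonpositive, so~\eqref{eq:g} and~\eqref{eq:size} give $g(W_T)\le6\lambda_{0,T}+o(\Delta)$. By~\eqref{eq:pos}, $x_T\ge0.96\Delta-\lambda_{0,T}-2\rho$. Therefore
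\[
0\le\psi(W_T)\le7\lambda_{0,T}-0.46\Delta+o(\Delta),
\]
and $Q_T\ge\lambda_{0,T}\ge\Delta/16$. Since $q_K^*=\Delta/32$, equations~\eqref{eq:lambda} and~\eqref{eq:pos} yield
\[
\ip{\phi_K(s)}{v_{K,T}}\ge\Delta/64-o(\Delta)\ge\Delta/70 .
\]

At least $M/2$ indices $j$ do not occur in $S$. For each of them $s_j=-1$, so $\operatorname{dist}(v_{K,T},\mathcal C_j)\ge\Delta/140$. Mollification does not decrease a convex function, so $\Gamma_j(v_{K,T})\ge\frac12(\Delta/140)^2$. For indices that occur in $S$, $\Gamma_j(v_{K,T})=0$, as in Step 3.

The terms of~\eqref{eq:loss} that do not involve $j$ cancel in $\cL-\cL_S$, because the type of each device is deterministic. By~\eqref{eq:size}, the term linear in $v_1$ contributes $O(\zeta\Delta)=o(\Delta^2)$. Hence
\[
\cL(W_T)-\cL_S(W_T)\ge\tfrac1{16}(\Delta/140)^2-o(\Delta^2)\ge c\Delta^2 .
\]

For the excess risk, let $W'\in\mathcal W$ be $W_T$ with the block $v_K$ set to zero. All $\Gamma_j$ vanish there, and $h\circ\psi$ changes by $O(\varepsilon\Delta)=o(\Delta^2)$. So $\cL(W_T)-\cL(W')\ge c\Delta^2$.

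Off the good event, the generalization gap is at least $-2$ and the excess risk is nonnegative. Since $m^{-3}=o(\Delta^2)$ and $\Delta=10^{-8}\min\{1,\beta\tau\}$, the bounds in expectation follow.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:noise}}
Let $w^*$ minimize $\cL$ on $\mathcal W$. The next lemma uses the last-iterate argument of~\cite{shamir}.

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{as:loss}, for all $\sigma\ge0$, we have $\E\cL_S(W_T)-\cL(w^*)\le\mathcal E$, with $\mathcal E$ as in~\eqref{eq:opt}.
\end{lemma}
\begin{IEEEproof}
Run one extra round, and put $A=8\beta+13\eta+d\sigma^2/(2\eta)$. The penalty contributes a gradient of norm at most $4\beta$, and the whole gradient has norm at most $5$. Let $w\in\mathcal W$ be determined by time $t_0$. Expanding $\|W_{t+1}-w\|^2$, using convexity, and summing over $t$ gives
\[
\sum_{t=t_0}^T\E[\cL_S(W_t)-\cL_S(w)]\le\frac{\E\|W_{t_0}-w\|^2}{2\eta}+(T-t_0+1)A .
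\]
Let $R_k$ be the average of $\E\cL_S(W_t)$ over $T-k<t\le T$. Taking $t_0=T-k$ and $w=W_{t_0}$ gives $R_{k+1}\le\E\cL_S(W_{T-k})+A$. Hence $R_k\le R_{k+1}+A/k$. Taking $t_0=0$ and $w=w^*$ gives $R_{T+1}\le\cL(w^*)+1/(2\tau)+A$. Summing over $k\le T$ bounds $R_1$ as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Replacing one member of a batch changes $\nabla f$ and $r$ by at most $2/b$, and it changes $\nabla^2f$ by at most $1/b$. So~\eqref{eq:grad} changes by at most $16/b$. The mean of the update moves by at most $a\sigma$, where $a=16\kappa n/(b\sqrt T)\le1$.

We use the subsampling argument of~\cite{wbk}. Fix $S$, $S^k$ and the current iterate, and put $p=b/n$. On the device that holds sample $k$, choose $b-1$ other indices uniformly and, if $b<n$, one further spare index. Complete the batch with $k$ with probability $p$, and with the spare index otherwise.

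Condition on the chosen indices and on the batches of the other devices. Before projection, the two updates have densities $(1-p)P_0+pP_1$ and $(1-p)P_0+pP_2$. The $P_i$ are Gaussians whose pairwise $\chi^2$-divergences are at most $e^{a^2}-1\le2a^2$, and $P_0$ is absent if $p=1$. By convexity of $x\mapsto1/x$, the $\chi^2$-divergence between the two mixtures is at most
\[
p^2\Big[(1-p)\int\frac{(P_1-P_2)^2}{P_0}+p\int\frac{(P_1-P_2)^2}{P_2}\Big]\le8p^2a^2=\frac{2048\kappa^2}T .
\]
Averaging over the conditioning and projecting do not increase this divergence. Uniform bounds on $1+\chi^2$ multiply along a Markov chain. So the laws of the outputs $W_T$ on $S$ and $W_T^k$ on $S^k$ satisfy, in both directions,
\begin{equation}\label{eq:chi}
1+\chi^2\le e^{2048\kappa^2}.
\end{equation}

We have $\gen=\frac1m\sum_k\E[\ell(W_T^k,Z_k)-\ell(W_T,Z_k)]$. Cauchy--Schwarz and~\eqref{eq:chi} give $|\gen|\le\min\{2,(e^{2048\kappa^2}-1)^{1/2}\}\le C\kappa$.

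For the second inequality, define
\[
\mathcal D(w,z)=\ell(w,z)-\ell(w^*,z)-\ip{\nabla\ell(w^*,z)}{w-w^*}\in[0,2].
\]
Let $\mathcal D_{\rm tr}$ and $\mathcal D_{\rm te}$ be the averages over $k$ of $\E\mathcal D(W_T,Z_k)$ and $\E\mathcal D(W_T^k,Z_k)$, respectively. Optimality of $w^*$ gives $\ip{\nabla\cL(w^*)}{W_T-w^*}\ge0$. Independence of the samples gives $\E\|\nabla G_S(w^*)\|\le m^{-1/2}$. With Lemma~\ref{lem:opt}, these imply
\[
\mathcal D_{\rm tr}\le\mathcal E+2m^{-1/2}.
\]
By~\eqref{eq:chi}, Cauchy--Schwarz and $\mathcal D^2\le2\mathcal D$,
\[
\mathcal D_{\rm te}\le\big(2e^{2048\kappa^2}\mathcal D_{\rm tr}\big)^{1/2}.
\]
Finally, $\gen=\mathcal D_{\rm te}-\mathcal D_{\rm tr}+\E\ip{\nabla G_S(w^*)}{W_T-w^*}$ and $\exc\le\gen+\mathcal E$. This proves the claim when $\mathcal E\le1$. When $\mathcal E>1$, it follows from $\ell\in[0,2]$.
\end{IEEEproof}

\subsection{Proofs of the Corollaries}
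\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower} and the bound $|\gen|\le2$, it remains to find an instance with $\gen\ge c\tau/m$ when $\beta^2\tau^2\le\tau/m$. In that case $\beta\sqrt m\le1/\Lambda$.

Take $d=1$ and $\ell(w,z)=1-zw$, with $z$ uniform on $\{\pm a\}$ and $a=0.01$. Then $\gen=\E[\bar zW_T]$, where $\bar z$ is the sample mean. Let $\tilde V_t$ be the iterates of unprojected FedAvg, and put $V^*=\max_{t\le T}|\tilde V_t|$. We have $\E[\bar z\tilde V_T]=a^2\tau/m$.

Given $S$, the process $\tilde V_t-\eta t\bar z$ is a martingale. Its final variance is at most $\tau^2/(TNb)+\sigma^2T=o(\tau^2/m)$. By Doob's inequality, $\|V^*\|_{L^2}\le(a+o(1))\tau/\sqrt m$, and so $\Pr(V^*>1)\le a^2+o(1)$.

The projected output $V$ satisfies $|V-\tilde V_T|\le2V^*\,\mathbb I\{V^*>1\}$. Since $\|\bar z\|_{L^4}\le3^{1/4}a/\sqrt m$, H\"older's inequality gives
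\[
|\E[\bar z(V-\tilde V_T)]|\le\big(2\cdot3^{1/4}\sqrt a+o(1)\big)\frac{a^2\tau}m\le\frac{a^2\tau}{2m}.
\]
By~\eqref{eq:couple}, $|\E[\bar z(W_T-V)]|\le4\beta\tau/\sqrt m=o(\tau/m)$. Hence $\gen\ge a^2\tau/(4m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:noise}]
Assumption~\ref{as:regime} holds with $\beta=m^{-1/2}$. The instance of Theorem~\ref{thm:lower} does not depend on $\sigma$, and it gives item 2. For $\kappa\ge1$ we have $\eta\le m^{-1/2}$ and $d\sigma^2/\eta=d\tau/(m\kappa)^2=\widetilde O(m^{-1/2})$. So $\mathcal E=\widetilde O(m^{-1/2})$ both for $\beta=0$ and for $\beta=m^{-1/2}$. Item 1 follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:opt}. Item 3 follows from Theorem~\ref{thm:noise}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:norm}}
\begin{IEEEproof}
A device now uses the gradient $\nabla f+\frac\beta2\nabla^2f\,\nabla f$. Outside Step 3 of Lemma~\ref{lem:traj}, the proofs use only two facts about the penalty. Its contribution to the gradient has norm at most $4\beta$, and replacing one member of a batch changes the whole gradient by at most $16/b$. Both facts still hold.

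In Step 3, with the same instance, we obtain~\eqref{eq:step} with $c_t^i=1$, $\gamma_t=\gamma$, $H_t=\frac14+\frac\beta{32}$, $\vartheta_t=0$ and
\[
F_t=-\frac{\beta h''}{2N}\sum_{i:y_i=1}\ip{p_t}{\nabla f_t^i},\qquad
\xi_t=-\frac{h'}N\sum_{i:y_i=1}\Big[p_t-\frac\beta8\mathbf e_u+\frac\beta2\nabla^2g\,\nabla f_t^i\Big].
\]
For $t\le T_0$ we again have $h''=0$. For $t>T_0$ and $y_i=1$, the quantity $-\ip{p_t}{\nabla f_t^i}=B+U_t/4-\gamma+o(\gamma)$ is within $2\%$ of $B$. So $F_t$ is within $2\%$ of $96\gamma h''$, as before.

The matrix $\nabla^2g(W_t)$ is symmetric, has range in $E_s$, and vanishes on the $u$ and $x$ axes. The projection onto $E_s$ of the $(q,v)$ part of $\nabla f_t^i$ has norm at most $3h'+2\alpha/\sqrt M\le\Delta$. Therefore $\xi_t\in E_s$ and $\|\xi_t\|\le\frac\varepsilon8(4+\Delta/\rho)\le\rho/\tau$. Properties (P1)--(P3) follow, and the rest of the proof is unchanged.
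\end{IEEEproof}

\begin{thebibliography}{20}
\bibitem{wu} Z.~Wu, Z.~Xu, H.~Yu, and J.~Liu, ``Information-theoretic generalization analysis for topology-aware heterogeneous federated edge learning over noisy channels,'' arXiv:2310.16407, 2023.
\bibitem{pib} Z.~Wang, S.-L.~Huang, E.~E.~Kuruoglu, J.~Sun, X.~Chen, and Y.~Zheng, ``PAC-Bayes information bottleneck,'' in \emph{ICLR}, 2022.
\bibitem{irm} M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz, ``Invariant risk minimization,'' arXiv:1907.02893, 2019.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{mou} W.~Mou, L.~Wang, X.~Zhai, and K.~Zheng, ``Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints,'' in \emph{COLT}, 2018.
\bibitem{li} J.~Li, X.~Luo, and M.~Qiao, ``On generalization error bounds of noisy gradient methods for non-convex learning,'' in \emph{ICLR}, 2020.
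\bibitem{haghifam} M.~Haghifam, B.~Rodr\'iguez-G\'alvez, R.~Thobaben, M.~Skoglund, D.~M.~Roy, and G.~K.~Dziugaite, ``Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization,'' in \emph{ALT}, 2023.
\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.
\bibitem{feldman} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{amir} I.~Amir, T.~Koren, and R.~Livni, ``SGD generalizes better than GD (and regularization doesn't help),'' in \emph{COLT}, 2021.
\bibitem{ssk} M.~Schliserman, U.~Sherman, and T.~Koren, ``The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization,'' in \emph{ALT}, 2025.
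\bibitem{livni} R.~Livni, ``The sample complexity of gradient descent in stochastic convex optimization,'' in \emph{NeurIPS}, 2024.
\bibitem{burla} T.~Burla and R.~Livni, ``All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension,'' arXiv:2602.08350, 2026.
\bibitem{flat} M.~Schliserman, S.~Vansover-Hager, and T.~Koren, ``Flat minima and generalization: Insights from stochastic convex optimization,'' arXiv:2511.03548, 2025.
\bibitem{barnes} L.~P.~Barnes, A.~Dytso, and H.~V.~Poor, ``Improved information theoretic generalization bounds for distributed and federated learning,'' arXiv:2202.02423, 2022.
\bibitem{barrett} D.~G.~T.~Barrett and B.~Dherin, ``Implicit gradient regularization,'' in \emph{ICLR}, 2021.
\bibitem{kor} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani, ``Efficient search for approximate nearest neighbor in high dimensional spaces,'' \emph{SIAM J. Comput.}, vol.~30, no.~2, 2000.
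\bibitem{lei} Y.~Lei, ``Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems,'' in \emph{COLT}, 2023.
\bibitem{shamir} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{ICML}, 2013.
\bibitem{wbk} Y.-X.~Wang, B.~Balle, and S.~P.~Kasiviswanathan, ``Subsampled R\'enyi differential privacy and analytical moments accountant,'' in \emph{AISTATS}, 2019.
\end{thebibliography}
\end{document}
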